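# Learning Item Prices for Sequential Buyers: The Sample Complexity Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who has $m$ items and wants to learn one price per item from past markets. In each market, $n$ buyers arrive in turn, and each takes a favorite bundle among the unsold items. The goal is to match the revenue or welfare of the best price vector. Known bounds place the pseudo-dimension of this problem between $m$ and $\tilde O(m^2)$. We show that it is $\tilde\Theta(m\min\{n,\sqrt m\})$, and that the same quantity governs the minimax sample complexity. In particular, when $m\le n\le \mathrm{poly}(m)$, expected regret $\epsilon$ takes $\Theta(m^{3/2}\log m/\epsilon^2)$ samples. The upper bound is attained by empirical maximization and allows arbitrary correlated valuations. The lower bound applies to every learner that outputs prices, even when the buyers are independent and submodular.

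## 1 Introduction

Posting prices is among the most common ways to sell goods, and the prices are usually tuned on past data. Two features of a market make it hard to say how much data is needed. One is that buyers value bundles, so a single purchase depends on exponentially many comparisons. The other is that supply is limited. A small change in one price can alter an early purchase, which alters the inventory offered to every later buyer. A price vector with $m$ parameters therefore acts as a policy over a long horizon, and its outcome can be a complicated function of those parameters.

The standard approach is to bound the pseudo-dimension of the objective. Morgenstern and Roughgarden (2016) proved a bound of $\tilde O(m^2)$ for the revenue of item prices with general valuations, and Hsu et al. (2016) proved a bound of the same order for the welfare of a single buyer. Balcan, Sandholm and Vitercik (2018) gave a lower bound of $m$. To our knowledge, the exponent for sequential buyers has remained undetermined between 1 and 2.

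In this paper we determine it. The answer comes from the fact that each item can be sold only once. Small bundles can be bought many times in one market, but there are few of them to compare. Large bundles are numerous, but only a few can be bought before the inventory runs out. These two effects balance at bundles of size $\sqrt m$. Our contributions are as follows.

- We bound the pseudo-dimension of both revenue and welfare by $O(m\min\{n,\sqrt m\}\log(2mn))$, for arbitrary valuations. This gives a regret bound for empirical maximization.
- We prove a matching lower bound on the regret of every learner, using submodular buyers of whom only one is random. For $7\le n\le\mathrm{poly}(m)$, the two bounds on the sample complexity agree up to a factor $O(\log m)$. They agree up to constants when $n$ is polynomially larger or polynomially smaller than $\sqrt m$.
- We apply the bounds to two common restrictions on a market. Charging all buyers the same prices saves at most a logarithmic factor over personalized prices until $n$ exceeds $\sqrt m$. If each buyer wants at most $k$ items, the pseudo-dimension is $\tilde\Theta(m\min\{n,k,\sqrt m\})$.

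## 2 Setting and Related Work

This section fixes the model and then describes the closest earlier results. Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change, and $\tilde O,\tilde\Theta$ hide logarithms of $m$ and $n$.

### 2.1 Problem setting

**Sequential market.** There is one unit of each item in $[m]$. A valuation is a function $v:2^{[m]}\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is submodular if
$$v(S\cup\{i,j\})-v(S\cup\{i\})-v(S\cup\{j\})+v(S)\le0$$
for all $S$ and all distinct $i,j\notin S$. For any vector $p$ indexed by items, we write $p(S)=\sum_{j\in S}p_j$.

Given prices $p\in\mathbb R^m_{\ge0}$ and an inventory $R\subseteq[m]$, the demand $\mathrm{dem}(v,R,p)$ is the bundle $S\subseteq R$ that maximizes the utility $v(S)-p(S)$. Ties go to the first bundle in a fixed linear order in which every bundle precedes its proper supersets. In particular, nobody buys an item that adds no value.

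A profile $\mathbf v=(v_1,\dots,v_n)$ lists the valuations in order of arrival. Its allocation at prices $p$ is $(S_1,\dots,S_n)$, where
$$R_1=[m],\qquad S_i=\mathrm{dem}(v_i,R_i,p),\qquad R_{i+1}=R_i\setminus S_i .$$

**Goal.** The revenue is $\sum_ip(S_i)$ and the welfare is $\sum_iv_i(S_i)$. Revenue never exceeds welfare, because a buyer can always buy nothing. We write $F_p(\mathbf v)$ for either objective, and every result holds for both. Profiles are normalized so that every feasible allocation has welfare at most 1. For an unknown distribution $P$ over profiles, we want to minimize
$$\mathrm{Reg}(p)=\sup_{p'}\mathbb E_{\mathbf v\sim P}[F_{p'}(\mathbf v)]-\mathbb E_{\mathbf v\sim P}[F_p(\mathbf v)].$$

**Learning setup.** The learner sees $N$ independent profiles from $P$ and outputs a price vector, possibly at random. Profiles $\mathbf v^1,\dots,\mathbf v^N$ are shattered if there are thresholds $t_1,\dots,t_N$ for which the vector $(\mathbf 1\{F_p(\mathbf v^j)\ge t_j\})_{j}$ takes all $2^N$ values as $p$ varies. The pseudo-dimension $d(m,n)$ is the largest size of a shattered set. We use two standard facts.

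**Fact 2.1.** The signs in $\{-,0,+\}$ of $K$ affine functions on $\mathbb R^m$ form at most $\sum_{i\le m}2^i\binom Ki\le(2K+1)^m$ distinct vectors.

**Fact 2.2** (see Li, Long and Srinivasan, 2001). Consider a class of $[0,1]$-valued functions with pseudo-dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$ over $N$ independent samples, every function in the class has empirical mean within $C\sqrt{(d+\log(1/\delta))/N}$ of its expectation.

### 2.2 Related work

**Counting comparisons between bundles.** Balcan, Blum, Hartline and Mansour (2008) counted the allocations induced by item prices under unlimited supply. Morgenstern and Roughgarden (2016) treated sequential buyers with limited supply, obtaining $\tilde O(m^2)$ for anonymous prices and $\tilde O(m^2n)$ for personalized prices. Balcan, Sandholm and Vitercik (2018) developed a general analysis based on hyperplane arrangements, and proved lower bounds of $m$ and $mn$ for these two classes. Hsu et al. (2016) gave bounds of $\tilde O(m)$ for the demand for one item and $\tilde O(m^2)$ for welfare, where each buyer faces the full set of items. The quadratic terms arise because each of the $m$ parameters is charged for the logarithm of the number of bundles. We pay this charge only for small bundles.

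**Restricted markets and approximation.** Sharper results are available for a single item (Jin, Kesselheim, Ma and Singla, 2024) and for a single unit-demand buyer (Teng and Wang, 2025). Feldman, Gravin and Lucier (2015) showed that, for independent submodular buyers, prices computed from samples attain nearly half of the optimal welfare. Our benchmark is the best price vector itself, up to a small additive error.

**Techniques.** Our proofs borrow several ideas.

- Lemma 3.1 is the exchange argument behind the first welfare theorem. Its geometric form appears in the study of aggregate demand by Baldwin and Klemperer (2019), and we claim no novelty for it.
- Drafting a sequence with a cheap rule and checking all its steps in parallel is the idea of speculative decoding (Leviathan, Kalman and Matias, 2023). We use it to count allocations.
- Reading many digits from one real parameter is a classical way to prove VC lower bounds (Goldberg and Jerrum, 1995; Bartlett, Maiorov and Meir, 1998).
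- In a market, reading a price can remove the item. We overcome this with a code that has many disjoint recovery sets, a standard construction in majority-logic decoding and private information retrieval (see Fazeli, Vardy and Yaakobi, 2015).

## 3 Algorithm and Regret Bound

We first give the learner and the counting procedure used in its analysis, and then prove the guarantee.

**Algorithm.** The learner returns any $\hat p$ whose empirical objective $\frac1N\sum_jF_{\hat p}(\mathbf v^j)$ is within $1/N$ of the supremum. To analyze it, fix $N$ profiles and let $\Gamma$ be the number of distinct $N$-tuples of allocations obtained as $p$ varies. We start with buyers whose inventories do not depend on the prices.

**Lemma 3.1.** *Fix valuations $w_1,\dots,w_K$ and inventories $R_1,\dots,R_K$. The tuple $(\mathrm{dem}(w_i,R_i,p))_{i\le K}$ takes at most $(K+1)^m$ values as $p$ varies.*

*Proof.* It suffices to show that the tuple is determined by the number of times each item is demanded. Suppose that $p$ and $p'$ induce tuples $(S_i)$ and $(S_i')$ with the same counts. Then $\sum_ip(S_i)=\sum_ip(S_i')$, and likewise for $p'$. By optimality, for every $i$,
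$$w_i(S_i)-p(S_i)\ge w_i(S_i')-p(S_i'),\qquad w_i(S_i')-p'(S_i')\ge w_i(S_i)-p'(S_i).$$
When we add these $2K$ inequalities, the two sides are equal, so each inequality is tight. Thus $S_i$ and $S'_i$ are both optimal at both price vectors. The tie-breaking order is fixed, so $S_i=S_i'$. ∎

One might hope to apply this lemma to all $Nn$ buyers at once. This fails because their inventories depend on $p$. Instead we guess the inventories, apply the lemma to the guesses, and correct the first error in each profile.

Fix an integer $c\ge1$ and call a bundle *small* if it has at most $c$ items. Given the bundles of some initial buyers in a profile, the *draft* completes the allocation by giving each later buyer, in turn, the best small bundle that remains. Ties are broken by the usual order.

> **Algorithm 1: Draft and verify** (used only in the analysis)
>
> **Input:** $N$ profiles, prices $p$, and a size $c$.
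> **Output:** the allocations of all the profiles at $p$.
>
> 1. For every buyer in every profile and every pair of small bundles, record the sign of the difference in utility. Start each profile with an empty confirmed prefix.
> 2. Repeat $\lfloor m/(c+1)\rfloor$ times:
>    - (a) Extend each confirmed prefix to its draft.
>    - (b) For every unconfirmed buyer, record the unrestricted demand from the inventory that this buyer faces in the draft.
>    - (c) In each profile, find the first buyer whose recorded demand differs from the draft. Confirm the draft before this buyer, and confirm the recorded demand for this buyer. If there is no such buyer, confirm the whole draft.
> 3. Output the drafts of the final confirmed prefixes.

**Lemma 3.2.** *For every integer $c\ge1$,*
$$\log\Gamma\le\min\Big\{mn\log(N+1),\ \ m\log(3Nn)+2cm\log(m+1)+\frac{m^2}{c}\log(Nn+1)\Big\}.$$

*Proof.* For the first bound, fix the bundles of buyers $1,\dots,i-1$ in all $N$ profiles. This fixes the $N$ inventories at position $i$. By Lemma 3.1, there are at most $(N+1)^m$ possibilities for the bundles at that position. Multiplying over $i$ gives the bound.

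For the second bound, we first check that Algorithm 1 is correct. Suppose that a confirmed prefix agrees with the true allocation. Then the first unconfirmed buyer faces the true inventory in the draft, so the recorded demand is the true purchase. If it equals the drafted bundle, the same reasoning applies to the next buyer. Hence step (c) confirms only true purchases.

If a true purchase is small, it is also the best small bundle in its inventory, so it agrees with the draft. Each disagreement therefore confirms a purchase of at least $c+1$ items. After $\lfloor m/(c+1)\rfloor$ rounds, a profile is either fully confirmed or has at most $c$ items left. In the latter case all remaining bundles are small, and the final draft is correct.

Next we count the possible executions. The algorithm consults $p$ only in steps 1 and 2(b), since the signs recorded in step 1 determine the draft of any prefix. There are at most $(m+1)^c$ small bundles, so step 1 records the signs of at most $Nn(m+1)^{2c}$ affine functions of $p$. By Fact 2.1, it has at most $(3Nn(m+1)^{2c})^m$ outcomes. Given all earlier records, the inventories in step 2(b) are fixed, so Lemma 3.1 allows at most $(Nn+1)^m$ outcomes per round. There are at most $m/c$ rounds, and the bound follows. ∎

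**Performance guarantee.** Choosing $c$ near $\sqrt m$ balances the two ways in which Algorithm 1 consults the prices.

**Theorem 3.3.** *For arbitrary valuations,*
$$d(m,n)\le C\,m\min\{n,\sqrt m\}\log(2mn).$$
*Consequently, for every distribution $P$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat p)\le C\sqrt{\frac{m\min\{n,\sqrt m\}\log(2mn)+\log(1/\delta)}{N}} .$$

*Proof.* Suppose that $N$ profiles are shattered. Once their allocations are fixed, each $F_p(\mathbf v^j)$ is an affine function of $p$: it is constant for welfare and linear for revenue. Fact 2.1 then gives $2^N\le\Gamma\cdot(2N+1)^m$.

Let $K=m\min\{n,\sqrt m\}$. Lemma 3.2 with $c=\lceil\sqrt m\,\rceil$ yields $N\le CK\log(2Nmn)$. Since $\log N\le N/(2CK)+\log(2CK)$, we obtain $N\le2CK\log(4CKmn)$. As $K\le mn$, this proves the first claim. The second follows from Fact 2.2, because $\mathrm{Reg}(\hat p)$ is at most $1/N$ plus twice the largest deviation of an empirical mean from its expectation. ∎

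## 4 Lower bounds

We show that Theorem 3.3 is tight by building a market that works as a lookup table. The first buyer supplies an address, the prices hold the table, and the later buyers retrieve the addressed bit.

Fix a prime $q$, an integer $1\le r\le q$, and a base $B=2^\ell$ with $2\le B\le q$. A *table* is a map $\sigma:\mathbb F_q^2\times[r]\to\{0,\dots,B-1\}$. An *address* is a triple $\alpha=(u,t^*,\beta)\in\mathbb F_q^2\times[r]\times[\ell]$, and $\sigma_\alpha$ denotes bit $\beta$ of the digit $\sigma(u,t^*)$. There are
$$D=q^2r\ell$$
addresses, and we identify tables with $\{0,1\}^D$. No valuation below depends on $\sigma$.

**Submodular buyers with menus.** We first show that a submodular buyer can be made to choose between a prescribed list of bundles and a private *pass item*.

**Lemma 4.1.** *Let $U$ be a set of items, let $o\in U$, and let $M>0$. Let $\mathcal M$ be a family of $k$-element subsets of $U\setminus\{o\}$, where $k\ge1$, with scores $s:\mathcal M\to[0,M]$. For every sufficiently large $A$, there is a monotone submodular valuation $w$ on $U$ with the following property. Suppose that $o$ is available and that the prices are $A+\pi_j$, where $\pi_o=0$ and $\sum_j|\pi_j|<M$. Then the buyer purchases either $\{o\}$ or a member of $\mathcal M$, and the utility of $T\in\mathcal M$ exceeds that of $\{o\}$ by $s(T)-\pi(T)$.*

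*Proof.* Set $\omega_o=k$ and $\omega_j=1$ for $j\ne o$. Let $f(\{o\})=M$, let $f(T)=M+s(T)$ for $T\in\mathcal M$, and let $f=0$ on all other bundles. Define
$$w(S)=A|S|+2M\big(k^2-(\omega(S)-k)^2\big)+f(S).$$
Then $w(\emptyset)=0$, and $w$ is monotone for large $A$. The second difference of the middle term in distinct items $i,j$ is $-4M\omega_i\omega_j\le-4M$. The second difference of $f$ is at most $4M$, because $0\le f\le2M$. Hence $w$ is submodular.

The utility of $\{o\}$ is $2Mk^2+M$, and that of $T\in\mathcal M$ is $2Mk^2+M+s(T)-\pi(T)$. Every other bundle $S$ has utility at most $2Mk^2-\pi(S)<2Mk^2+M$. ∎

We call such a buyer a *menu buyer* and call $\pi_j$ the *offset* of item $j$. Each menu buyer has its own pass item, which appears in no menu.

**Storing the table in the prices.** For each $u\in\mathbb F_q^2$, put
$$x_u=\sum_{t=1}^r\sigma(u,t)B^{-t}+\tfrac12B^{-r}\in(0,1).$$
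Create an item for each point $u$, with offset $-x_u$. Create an item for each of the $q^2$ non-vertical lines $L\subset\mathbb F_q^2$, with offset $\sum_{u\in L}x_u$. The register, pass, padding and output items used below all have offset zero. Thus $\sum_j|\pi_j|<q^2+q^3$, and we take $M=2q^3$ in Lemma 4.1.

For a slope $\lambda\in\mathbb F_q$, the *recovery set* $Q(u,\lambda)$ consists of the item for the line of slope $\lambda$ through $u$, together with the items for the other points of that line. We have
$$|Q(u,\lambda)|=q,\qquad \pi(Q(u,\lambda))=x_u,\qquad Q(u,\lambda)\cap Q(u,\lambda')=\emptyset\ \text{ for }\lambda\ne\lambda'. \tag{1}$$
So $x_u$ can be read through $q$ different purchases, although no item is sold twice.

**Storing the progress in the inventory.** The market runs in stages $0,1,\dots,r+1$. A *register* is a row of items numbered $1,\dots,q+2r+1$. It *holds* a symbol $z\in\{0,\dots,q-1\}$ at time $t$ if its unsold items are exactly
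$$I(z,t)=\{z+t+1,\dots,z+2r+2-t\}.$$
Two operations act on a register.

- To *write* $z$ in stage $t$, buy all items of an untouched register outside $I(z,t)$. This takes $q-1+2t$ items, whatever $z$ is.
- To *read* $z$ in stage $t$, buy the pair $\{z+t,\ z+2r+3-t\}$, which consists of the endpoints of $I(z,t-1)$.

Suppose that a register holds $z$ at time $t-1$. The pairs for stage $t$ are translates of one another, so only the pair for $z$ is available. After that pair is bought, the register holds $z$ at time $t$, and no pair for stage $t$ is available.

We use $r+4$ registers. Four of them hold the address, which consists of four symbols with at most $q$ values each. The others hold digits. In stage 0, a buyer called the *opener* writes the address $\alpha$. Its valuation is additive, with value $2A$ for each item that it must buy and zero for the rest.

A *history* for stage $t\ge1$ is a tuple $h=(\alpha,z_1,\dots,z_{t-1})$, where $\alpha=(u,t^*,\beta)$ is an address and each $z_s\in\{0,\dots,B-1\}$. Let $E(h)$ be the union of the pairs that read these symbols from their registers in stage $t$. For $t\le r$ and $0\le z<B$, let $W(z,t)$ be the set that writes $z$ into digit register $t$ in stage $t$, and define
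$$\theta(h,z)=\sum_{s<t}z_sB^{-s}+(z+1)B^{-t}\in(0,1].$$
The part of $x_u$ after its first $t$ digits lies strictly between $0$ and $B^{-t}$. Hence, if $z_s=\sigma(u,s)$ for all $s<t$, then
$$\theta(h,z)>x_u\ \text{ for } z\ge\sigma(u,t),\qquad \theta(h,z)<x_u\ \text{ for }z<\sigma(u,t). \tag{2}$$

**Reading the table.** Stage $t\in[r]$ extracts the digit $\sigma(u,t)$. We give two versions, one for many buyers and one for few.

*Version I.* Assign a different slope $\lambda_t$ to each stage. Stage $t$ has $B$ menu buyers, indexed by $z=0,\dots,B-1$ in order of arrival. For every history $h$, the menu of buyer $z$ contains the bundle
$$E(h)\cup W(z,t)\cup Q(u,\lambda_t),\qquad\text{with score }\theta(h,z).$$

*Version II.* Assume that $r(B-1)\le q$. Give each stage its own list of $B-1$ slopes and its own list of $(B-1)q$ padding items. Stage $t$ has one menu buyer. For every history $h$ and every $0\le z<B$, the menu contains the union of $E(h)$, $W(z,t)$, the recovery sets of $u$ for the first $B-1-z$ slopes of the stage, and the first $zq$ padding items of the stage. The score of this bundle is $1+\sum_{z'=z}^{B-2}\theta(h,z')$.

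In both versions, stage $r+1$ has one menu buyer, the *reporter*, and two output items $e_0,e_1$. For every history $h=((u,t^*,\beta),z_1,\dots,z_r)$, the reporter's menu contains $E(h)\cup\{e_\xi\}$ with score 1, where $\xi$ is bit $\beta$ of $z_{t^*}$.

Within each menu, the listed bundles are distinct, have equal size, and have scores in $[0,M]$. Let $U$ be the set of all items introduced so far. We realize every menu by Lemma 4.1, using a common $A>M$.

**Lemma 4.2.** *At the prices $A+\pi_j$, if the opener writes $\alpha$, then $e_{\sigma_\alpha}$ is sold and the other output item is not.*

*Proof.* We claim that the following holds after stage $t$, for $0\le t\le r$. The address registers hold $\alpha$ at time $t$, and each digit register $s\le t$ holds $\sigma(u,s)$ at time $t$. All other sold items are pass items, padding items or members of recovery sets of $u$ that belong to stages $1,\dots,t$.

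The opener establishes the claim for $t=0$. Assume it for $t-1$, and let $h$ be the history held in the registers. For $h'\ne h$, the set $E(h')$ contains a sold item. The bundles for $h$ are available, by the claim and by the disjointness in (1).

In Version I, as long as no menu bundle has been bought in this stage, buyer $z$ gains $\theta(h,z)-x_u$ over passing. By (2), the buyers $z<\sigma(u,t)$ pass, and buyer $z=\sigma(u,t)$ buys. After this purchase no pair for stage $t$ is available in the address registers, so the remaining buyers pass.

In Version II, the bundle for $(h,z)$ gains
$$1+\sum_{z'=z}^{B-2}\big(\theta(h,z')-x_u\big)$$
over passing. By (2), this is uniquely maximized at $z=\sigma(u,t)$, where it is positive.

In either case the claim holds after stage $t$. Finally, exactly one bundle in the reporter's menu is available. It contains $e_{\sigma_\alpha}$ and gains 1 over passing. ∎

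**From a bit to revenue and welfare.** To obtain a lower bound for learning, we must also control prices that do not encode any table. We add a small market in which full welfare requires predicting a label $y\in\{0,1\}$ held by the opener.

Fix $0<\eta\le1/100$. Scale all values and prices above by a common positive factor, so that the values of the buyers above for $U$ sum to at most $\eta$ and every price is below $\eta$. Add four items $a_0,a_1,b_0,b_1$, which are worthless to the menu buyers. Write $\chi_X(S)=\mathbf 1\{S\cap X\neq\emptyset\}$.

- The opener now has a type $(\alpha,y)$, and we add $\chi_{\{a_y\}}$ to its valuation.
- After the reporter comes a *chooser*, with valuation $\chi_{\{b_0,b_1\}}+\eta\chi_{\{b_0,e_0\}}+\eta\chi_{\{b_1,e_1\}}$.
- Last come two buyers $G_0,G_1$, where $G_i$ has valuation $\chi_{\{a_i,b_{1-i}\}}$.

All these valuations are monotone and submodular. Call the resulting profile $\mathbf v^{\alpha,y}$. Let $p^\sigma$ consist of the scaled prices on $U$ and the price $1-\eta$ on each new item. We normalize the profiles later.

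**Lemma 4.3.** *For every table $\sigma$ and all $\alpha,y$,*
$$F_{p^\sigma}(\mathbf v^{\alpha,y})\ge3+\mathbf 1\{y=\sigma_\alpha\}-4\eta. \tag{3}$$
*For every $p\ge0$ there is a vector $\xi(p)\in\{0,1\}^D$, with $\xi(p^\sigma)=\sigma$, such that for all $\alpha,y$,*
$$F_p(\mathbf v^{\alpha,y})\le3+\mathbf 1\{y=\xi_\alpha(p)\}+3\eta. \tag{4}$$

*Proof.* It suffices to prove (3) for revenue and (4) for welfare.

At $p^\sigma$, the opener buys $a_y$ and writes $\alpha$. Let $\xi=\sigma_\alpha$. By Lemma 4.2, the chooser finds $e_{1-\xi}$ available and $e_\xi$ sold. The bundle $\{b_\xi,e_{1-\xi}\}$ has utility greater than $2\eta$. Every other subset of $\{b_0,b_1,e_{1-\xi}\}$ has utility at most $2\eta$. So the chooser takes $b_\xi$, leaving $a_{1-y}$ and $b_{1-\xi}$. If $y=\xi$, then $G_y$ buys $b_{1-y}$ and $G_{1-y}$ buys $a_{1-y}$. Otherwise $G_{1-y}$ buys one of the two remaining items. Thus $3+\mathbf 1\{y=\xi\}$ items sell at price $1-\eta$, which proves (3).

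Now take any $p$. The opener is additive, so its purchase from $U$ does not depend on $y$. The menu buyers purchase only from $U$, and the chooser never purchases $a_0$ or $a_1$. Therefore the chooser's bundle depends only on $p$ and $\alpha$. Set $\xi_\alpha(p)=1$ if that bundle contains $b_1$, and set $\xi_\alpha(p)=0$ otherwise.

Apart from terms totaling at most $3\eta$, the welfare counts how many of the opener, the chooser, $G_0$ and $G_1$ receive a new item that they value. If the chooser takes neither $b_0$ nor $b_1$, this count is at most 3. Otherwise the chooser takes $b_{\xi_\alpha(p)}$. If moreover $y\ne\xi_\alpha(p)$, then $G_y$ cannot get $b_{1-y}$. In that case the opener and $G_y$ can both be served only by $a_y$, so the count is again at most 3. This proves (4). ∎

**Tightness of the regret bound.** Version I has $rB+5$ buyers, and Version II has $r+5$. Either version has $2q^2$ point and line items, at most $(q+4)(3q+1)$ register items, at most $q^2+q+1$ pass and padding items, and six further items. The total is at most $6q^2+14q+11\le16q^2$. We may add worthless items and buyers with zero valuations to reach any larger $m$ and $n$. Optimizing the parameters gives the following result, where
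$$\Phi(m,n)=\begin{cases}mn\,\log(2\sqrt m/n), & n\le\sqrt m,\\[2pt] m^{3/2}\log\big(2\min\{n,m\}/\sqrt m\big), & n>\sqrt m.\end{cases}$$

**Theorem 4.4.** *Let $m\ge64$ and $n\ge7$. Then $d(m,n)\ge c_0\Phi(m,n)$, even for monotone submodular valuations. Moreover, for every $N$ and every learner, there is a distribution of independent monotone submodular buyers, of whom only the first is random, such that the learner's output $\hat p$ satisfies*
$$\mathbb E[\mathrm{Reg}(\hat p)]\ge c_0\min\Big\{1,\sqrt{\Phi(m,n)/N}\Big\}.$$

*Proof.* By Bertrand's postulate, choose a prime $q$ with $\sqrt m/8<q\le\sqrt m/4$. Then $16q^2\le m$.

If $n>\sqrt m$, use Version I with $r=\min\{q,\lfloor(n-5)/2\rfloor\}\ge\sqrt m/8$. Let $B$ be the largest power of two not exceeding $\min\{q,(n-5)/r\}$. Then $B\ge\max\{2,\ \min\{n,m\}/(16\sqrt m)\}$.

If $n\le\sqrt m$, use Version II with $r=\min\{q,n-5\}\ge n/8$. Let $B$ be the largest power of two not exceeding $\min\{q,1+q/r\}$. Then $B\ge\max\{2,\ \sqrt m/(16n)\}$.

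In both cases there are at most $n$ buyers, and $D=q^2r\log_2B\ge c_0\Phi(m,n)$. By Lemma 4.3, the prices $p^\sigma$ shatter the $D$ profiles $\mathbf v^{\alpha,1}$ at threshold $7/2$. This proves the first claim.

For the second, set $\gamma=\min\{1/4,\sqrt{D/(32N)}\}$ and $\eta=\gamma/28$. Under the distribution $P_\sigma$, the address $\alpha$ is uniform, and $y=\sigma_\alpha$ with probability $1/2+\gamma$. Only the opener is random, so the buyers are independent. Let $\Delta(p,\sigma)$ be the fraction of addresses at which $\xi(p)$ and $\sigma$ differ. Taking expectations in (3) and (4) gives
$$\mathrm{Reg}(p)\ge2\gamma\,\Delta(p,\sigma)-7\eta. \tag{5}$$

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ at a single address, then
$$\mathrm{KL}\big(P_\sigma^N\,\|\,P_{\sigma'}^N\big)=\frac ND\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{16N\gamma^2}{D}\le\frac12 .$$
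By Pinsker's inequality, the total variation distance between these laws is at most $1/2$. For a uniformly random $\sigma$, every estimate of a given bit $\sigma_\alpha$ therefore errs with probability at least $1/4$. Applying this to $\xi_\alpha(\hat p)$ and averaging over $\alpha$ shows that $\mathbb E[\Delta(\hat p,\sigma)]\ge1/4$ for some $\sigma$. By (5), the expected regret under $P_\sigma$ is at least $\gamma/4$.

Finally, every allocation has welfare at most $4+3\eta\le5$. Dividing all values and prices by 5 normalizes the profiles, preserves the shattering, and leaves an expected regret of at least $\gamma/20$. ∎

Together, Theorems 3.3 and 4.4 determine the sample complexity. Fix $\tau>0$, let $m\ge 64$ and $7\le n\le m^{1/\tau}$, and let $\epsilon$ be below an absolute constant. With constants depending on $\tau$, the number of samples needed for expected regret $\epsilon$ is
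$$\Theta\Big(\frac{mn\log m}{\epsilon^2}\Big)\ \text{ if }n\le m^{1/2-\tau},\qquad\qquad \Theta\Big(\frac{m^{3/2}\log m}{\epsilon^2}\Big)\ \text{ if }n\ge m^{1/2+\tau}.$$
Between these two ranges, our bounds leave a gap of at most $O(\log m)$.

**Necessity of precise prices.** The construction stores up to order $\sqrt m\log m$ bits in a price. Every construction of this strength must do so. If each price is confined to $2^b$ values, there are only $2^{mb}$ price vectors, and the pseudo-dimension is at most $mb$. The lower bound therefore concerns the usual benchmark of the best unrestricted prices. Competing with a coarse grid of prices is an easier problem.

## 5 Case study: Which restrictions on a market save data?

### 5.1 Anonymous and personalized prices

A personalized pricing fixes a separate price vector for each buyer before the market opens. It has $mn$ parameters instead of $m$, and the earlier bounds for it are larger by a factor of $n$. This suggests that anonymous prices should need about $n$ times less data.

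The first bound of Lemma 3.2 treats one arrival position at a time, so it also holds for personalized prices. Using Fact 2.1 in dimension $mn$, the proof of Theorem 3.3 bounds their pseudo-dimension by $O(mn\log(2mn))$. In the other direction, the proof of (4) never uses that different buyers see the same prices. Theorem 4.4 thus holds even for a learner that outputs personalized prices and only has to match the best anonymous ones.

For $7\le n\le\sqrt m$, the two classes consequently have the same minimax sample complexity up to a logarithmic factor. For larger $n$, the revenue of personalized prices has pseudo-dimension at least $mn$ (Balcan, Sandholm and Vitercik, 2018), while that of anonymous prices stays at $\tilde\Theta(m^{3/2})$. Anonymity then reduces the pseudo-dimension by a factor of $\tilde\Theta(n/\sqrt m)$.

### 5.2 Buyers who want few items

A valuation is *$k$-demand* if $v(S)=\max\{v(T):T\subseteq S,\ |T|\le k\}$ for all $S$. Such a buyer purchases at most $k$ items. Let $d_k(m,n)$ be the pseudo-dimension when all buyers are $k$-demand.

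**Corollary 5.1.** *For $m\ge64$, $n\ge7$ and $k\ge18$,*
$$c_0\,m\min\{n,k,\sqrt m\}\ \le\ d_k(m,n)\ \le\ C\,m\min\{n,k,\sqrt m\}\log(2mn).$$

*Proof.* Run Algorithm 1 with $c=k$. The first draft is always correct, so $\log\Gamma\le m\log(3Nn)+2km\log(m+1)$. As in Theorem 3.3, this gives $d_k(m,n)=O(mk\log(2mn))$. Combining this with Theorem 3.3 proves the upper bound.

For the lower bound, let $x=\min\{k/9,\sqrt m/4\}\ge2$ and choose a prime $q\in(x/2,x]$. Use Version I with $B=2$ and $r=\min\{q,\lfloor(n-5)/2\rfloor\}$. At the prices $p^\sigma$, the opener buys $4q-3$ items, a buyer in stage $t\in[r]$ buys at most $2q+4t+5$, and the reporter buys $2r+9$. The last three buyers take at most two items each. All these sizes are at most $9q\le k$.

Replace every valuation $v$ by $S\mapsto\max\{v(T):T\subseteq S,\ |T|\le k\}$. This raises no value and preserves the value of each purchased bundle, so the allocations at $p^\sigma$ do not change.

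Now place $\lfloor m/(16q^2)\rfloor\ge m/(32q^2)$ copies of the construction on disjoint sets of items. Each profile uses one copy and has no value for the others. The prices of different copies can be chosen independently, so the union of their shattered sets is shattered. Each copy contributes $q^2r$ profiles, for a total of at least $mr/32\ge c_0\,m\min\{n,k,\sqrt m\}$. ∎

With at least $\sqrt m$ buyers, counting all comparisons between bundles is therefore tight, up to logarithms, until the bundles reach size $\sqrt m$. Allowing larger bundles increases the pseudo-dimension by at most a logarithmic factor.
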